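# Local Search for the Competitive Facility Location Problem Remains Hard with Random Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the complexity of finding a locally optimal solution for the Leader in the competitive facility location problem, with either the neighborhood of Beresnev and Mel'nikov or the open–close–swap neighborhood. This task is shown to be complete for $\mathrm{PLS}^{\mathrm{NP}}$, the class of polynomial local search problems with an NP oracle. The main result is that the hardness persists when the demands of all consumers are independent and uniform on $[1,2]$. The reduction fixes the sites, the preferences, and polynomially bounded integer opening costs before the demands are drawn. Then, except with exponentially small probability, every local optimum solves the given $\mathrm{PLS}^{\mathrm{NP}}$ instance. In the same model we construct instances and initial solutions for which, with high probability, every pivot rule needs $2^{(m+n)^{\Omega(1)}}$ steps, where $m$ and $n$ are the numbers of sites and consumers. The opening costs are not perturbed. All these results also hold for swap local search in the discrete $(r|p)$-centroid problem, which has no opening costs.

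Keywords: *bilevel programming, competitive facility location, local search, smoothed analysis, PLS-completeness, random subset sums*

## INTRODUCTION

In the competitive facility location problem, the Leader opens some facilities, the Follower answers with the facilities most profitable for itself, and every consumer goes to the open facility it likes best. Maximizing the Leader's profit is $\Sigma_2^P$-hard [15]. A common approach is therefore to look for a local optimum, calling an integer programming solver to evaluate each candidate solution. Beresnev and Mel'nikov [6] designed a small neighborhood for this purpose. On examples with up to 50 sites, equal opening costs for the Leader, and random demands between 10 and 20, their algorithms stopped after three to seven steps on average. A randomized local search was developed in [16]. Can the randomness of the demands guarantee that a local optimum is found with polynomially many calls to the solver?

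Worst-case hardness of local search is measured by the class PLS [12]. For results of this kind in competitive location, see [1, 13]. Such results rely on exponentially precise weights, and smoothed analysis [19] shows that noise often destroys the hard instances. With perturbed weights, local search for Max-Cut takes polynomially many steps on complete graphs [2] and quasipolynomially many on all graphs [9]. Many other problems are treated in [10]. Roughgarden [18] raised the possibility that every natural local search problem has polynomial smoothed complexity. For global optimization of a linear function over binary vectors, a pseudopolynomial algorithm always yields a smoothed polynomial one [5].

In the opposite direction, Michel and Scott [17] constructed superpolynomial executions of the 3-FLIP heuristic with random weights. They note that the greedy pivot rule avoids these executions. Smoothed hardness for all algorithms is known for Nash equilibria of bimatrix games [7, 8], where it rests on the hardness of approximate equilibria. That route is closed here: given the solver, a solution that admits no improvement by more than an inverse polynomial is easy to find.

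In this article we answer the above question negatively, unless every problem in $\mathrm{PLS}^{\mathrm{NP}}$ has a randomized polynomial algorithm with an NP oracle. From an arbitrary instance of such a problem we construct sites, preferences, and small integer opening costs, the Leader's costs being all equal. The demands are then drawn independently and uniformly from a fixed interval. With overwhelming probability, *every* local optimum encodes a solution of the original instance. The result thus applies to all algorithms, whether or not they move through improving solutions. We also obtain completeness for $\mathrm{PLS}^{\mathrm{NP}}$ in the ordinary sense, and an unconditional superpolynomial lower bound for every pivot rule under random demands.

The difficulty is that exponentially many profit levels must be kept in the right order, while the only precise numbers in the instance are unknown to the reduction. We let the Leader's solution contain an *estimate* of the demands. The Follower's reply amounts to solving a knapsack problem in which every error of the estimate is used against the Leader. We prove that one of polynomially many corrections, all fixed in advance, always permits a strict improvement, however wrong the estimate is.

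Section 1 gives the definitions. Section 2 analyzes the knapsack problem and contains the main argument. Section 3 constructs the location instances. The theorems are stated and proved in Section 4.

## 1. STATEMENT OF THE PROBLEM

We write $[d]=\{1,\dots,d\}$, $b(S)=\sum_{i\in S}b_i$, $u^+=\max\{u,0\}$, and $u^-=(-u)^+$.

Let $I$ be a set of $m$ sites and $J$ a set of $n$ consumers. Opening a facility at $i\in I$ costs the Leader $f_i$ and the Follower $g_i$. Consumer $j$ has a demand $b_j>0$ and a linear order on $I$. An initial segment $A_j$ of this order, the *list* of $j$, consists of the sites acceptable to $j$. This is the model of [6] with profits $p_{ij}=b_j$ for $i\in A_j$ and $p_{ij}=0$ otherwise.

Suppose that the Leader opens $X\subseteq I$ and the Follower opens $Z\subseteq I\setminus X$. Consumer $j$ is *retained* if the first open site of its list belongs to $X$, and *captured* if that site belongs to $Z$. The Follower maximizes the captured demand minus $g(Z)$. The Leader's profit $L(X)$ is the retained demand minus $f(X)$. As in [6], the Follower breaks ties against the Leader, although our reductions work for every tie-breaking rule. Maximizing $L$ is called Problem $(L,F)$.

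The neighborhood $N_1(X)$ consists of the sets obtained by opening or closing one facility. The neighborhood $N_2(X)$ consists of the sets obtained by one swap, and $N_3=N_1\cup N_2$. The neighborhood $N_0\subseteq N_3$ of [6] is defined through *profitability*. For $k\in Y$, the profitability $\Delta_k(Y)$ is the demand that $k$ would serve if only $Y$ were open, minus $f_k$. Each $k\in I$ contributes one member to $N_0(X)$:

- If $k\in X$, the member is $X\setminus\{k\}$. Otherwise let $Y=X\cup\{k\}$.
- If $\Delta_k(Y)\ge0$, take $l\in X$ with the least $\Delta_l(Y)$. The member is $Y\setminus\{l\}$ if this value is negative, and $Y$ otherwise.
- If $\Delta_k(Y)<0$, take $l\in X$ with the greatest $\Delta_k(Y\setminus\{l\})$. The member is $Y\setminus\{l\}$ if this value is nonnegative, and $Y$ otherwise.

We also consider the discrete *$(r|p)$-centroid problem* [11]. Here the Leader opens $p$ sites, and the Follower opens $r$ of the remaining ones. A consumer is captured if some facility of the Follower is strictly closer to it than every facility of the Leader. The Follower maximizes the captured demand, and $L(X)$ is the remaining demand.

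In Problem $(L,F)$, a *move* is a transition to a member of $N_3(X)$, and a *local optimum* is a set with no strictly better member in $N_0(X)$. Every local optimum for $N_3$ is a local optimum in this sense, so the lower bounds cover both neighborhoods. In the centroid problem, both terms refer to $N_2$. A *skeleton* is an instance of either problem whose demands have not been specified. By *random demands* we mean independent $b_j$, $j\in J$, uniform on $[1,2]$. Multiplying all costs and demands by ten gives the range used in [6].

Consider the following search problem.

**Problem LO.** The input consists of Boolean circuits $C$ and $V$ that may contain oracle gates for satisfiability. The circuit $C$ maps binary strings to strings of the same length, and $V$ maps these strings to nonnegative integers. Find $s$ with $V(C(s))\le V(s)$.

The class $\mathrm{PLS}^{\mathrm{NP}}$ consists of the search problems reducible to Problem LO, with instances and solutions transformed in polynomial time without an oracle. Forbidding the oracle gates gives the class PLS.

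## 2. A KNAPSACK PROBLEM WITH ESTIMATED DEMANDS

Fix an integer $M\ge14$. Let $D$ be the least power of two with $D\ge2^{20}M^3$, and put
$$\varepsilon=2^{-M},\qquad d=2^{30}D^2 .$$

Call $b\in[1,2]^d$ *rich* if the following holds. For all $W\subseteq U\subseteq[d]$ with $|W|=2D$ and $|U|\le d/60$, and every $z\in[D-1,\;b(W)-D]$, there is $T\subseteq[d]$ such that
$$T\cap U\subseteq W,\qquad |T\setminus U|\le4,\qquad z\le b(T)\le z+4\varepsilon. \tag{1}$$

Lueker [14] proved that the subset sums of random numbers are exponentially dense, and this fact is also the basis of [17]. We borrow his method of following the measure of the approximable set. In our setting, however, $W$ and $U$ are chosen after the numbers are known. The four additional elements in (1) make up for this.

**Lemma 1.** *Let $b$ be uniform on $[1,2]^d$. With probability at least $1-2^{-M}$, every $b'\in[1,2]^d$ with $\|b'-b\|_\infty\le\varepsilon/d$ is rich.*

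*Proof.* Put $k=2M$ and $\alpha=D/(4d)$. For $K\subseteq[d]$ with $|K|\le k$, let
$$\Gamma(K)=\bigcup_{T\subseteq K}[\,b(T)-\varepsilon,\;b(T)\,]\subseteq[-1,2k].$$
For subsets of the line, $|\cdot|$ denotes Lebesgue measure. Call $K$ *small* if $|\Gamma(K)|\le\alpha$, and *large* otherwise.

For small $K$, call $i\notin K$ *bad* if $|\Gamma(K)\cap(\Gamma(K)+b_i)|>|\Gamma(K)|/2$. Since $\int|\Gamma\cap(\Gamma+u)|\,du=|\Gamma|^2$, the values of $b_i$ that make $i$ bad have measure at most $2\alpha$.

For large $K$, cut $[-1,2k]$ into $8k+4$ intervals of length $1/4$. Let $[y,y+1/4]$ be the first one whose intersection $\Gamma'$ with $\Gamma(K)$ has the greatest measure, and put $\beta=|\Gamma'|$. Then $\beta d\ge D/(80M)$. Given a multiple $v$ of $\varepsilon$ in $[11/4,13/4]$, call distinct $i,j\notin K$ *partners* if $b_i+b_j\in y+v-\Gamma'$. The last set lies in $[5/2,13/4]$. Thus, if $b_j\in[5/4,3/2]$, the values of $b_i$ that give a partner of $j$ form a subset of $[1,2]$ of measure $\beta$.

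We require the following for all $K$, $v$, and $j\notin K$:

(a) if $K$ is small, fewer than $D$ indices are bad;

(b) if $K$ is large, $j$ has fewer than $2\beta d$ partners, and it has more than $\beta d/2$ partners whenever $b_j\in[5/4,3/2]$;

(c) each of the eight intervals of length $1/8$ that subdivide $[1,2]$ contains at least $d/16$ of the $b_i$.

Condition on the coordinates in $K$, and in (b) also on $b_j$. Each count is then binomial. By the Chernoff bounds, each requirement fails with probability at most $\exp(-D/(960M))\le\exp(-1000M^2)$. Since $d+1\le2^{8M}$, the number of requirements is at most $3(d+1)^{k+1}2^M+8\le2^{18M^2}$. Hence they all hold with probability at least $1-2^{-M}$. Assume that they do.

Take $W$ and $U$ as in the definition, and let $z\in[D-1,\;b(W)-D+1]$. Start with $K=\varnothing$. While $K$ is small, add to it an element of $W\setminus K$ that is not bad. Each addition multiplies $|\Gamma(K)|$ by at least $3/2$. Since $\varepsilon(3/2)^k>1$, every small set encountered has fewer than $k$ elements, and (a) supplies the next element. We end with a large $K\subseteq W$ with $|K|\le k$.

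We have $z-y\ge5$ and $z-y-b(W\setminus K)\le7$. Adding the elements of $W\setminus K$ one by one, we find $T_0\subseteq W\setminus K$ with $z-y-b(T_0)\in[5,7]$. By (c), there are distinct $i_1,i_2\notin U$ whose demands are both within $1/8$ of $(z-y-b(T_0)-3)/2$. Therefore
$$v_0=z-y-b(T_0)-b_{i_1}-b_{i_2}\in[11/4,13/4].$$
Round $v_0$ up to a multiple $v$ of $\varepsilon$.

The set $U'=U\cup\{i_1,i_2\}$ has at most $d/50$ elements. By (c), more than $d/10$ indices $j\notin U'$ have $b_j\in[5/4,3/2]$. By (b), they give more than $\beta d^2/20$ ordered pairs $(j,i)$ of partners, of which at most $\beta d^2/25$ have $i\in U'$. So there are partners $i_3,i_4\notin U'$. By the definition of $\Gamma(K)$, some $T_1\subseteq K$ satisfies
$$y+v\le b(T_1)+b_{i_3}+b_{i_4}\le y+v+\varepsilon .$$
The set $T=T_0\cup T_1\cup\{i_1,i_2,i_3,i_4\}$ meets the first two conditions of (1), and $z\le b(T)\le z+2\varepsilon$.

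Finally, the subset sums of $b'$ and $b$ differ by at most $\varepsilon$. Given a target $z$ for $b'$, apply the construction to $b$ and $z+\varepsilon$. This gives (1) for $b'$. □

An *estimate* is a vector $a\in[1/2,2]^d$. For $0<\theta\le1$, put
$$\mathcal K(\theta,a)=\{S\subseteq[d]\mid a(S)\ge\theta\,a([d])\},\qquad \Phi(\theta,a)=\min_{S\in\mathcal K(\theta,a)}b(S).$$
The family $\mathcal K(\theta,a)$ does not depend on $b$. It does not contain the empty set, so $\Phi(\theta,a)>0$.

A *correction* is a triple $o=(\kappa,s,h)$, where $\kappa\in\{1/2,1,2,4\}$, $s\in\{0,\varepsilon,2\varepsilon,4\varepsilon,\dots,8\}$, and $h$ is one of the following:

- a row of the Sylvester–Hadamard matrix of order $d$, or its negative;
- a vector in $\{0,\pm1\}^d$ with exactly $2^{13}$ nonzero entries.

To obtain the estimate $o(a)$, project each coordinate of $\kappa a+sh$ onto $[1/2,2]$ and round it down to a multiple of $\varepsilon$. The number of corrections is polynomial in $M$.

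**Lemma 2.** *Let $b$ be rich, $\theta\in[2^{-9},2^{-8}]$, and $\theta+16\varepsilon\le\theta'\le1$. For every estimate $a$ there is a correction $o$ such that*
$$\Phi(\theta',o(a))>\Phi(\theta,a).$$

*Proof.* We compare $\Phi$ with its Lagrangian lower bound
$$G(\theta,x)=\sum_{i=1}^d\big(\theta x_i-(x_i-b_i)^+\big),$$
and show that some correction raises the bound by more than the gap between the two. The $i$th summand has slope $\theta$ for $x_i<b_i$ and slope $\theta-1$ for $x_i>b_i$.

Let $x=\lambda a$ with $\lambda>0$, let $e=b-x$, and put $\omega(S)=\sum_{i\in S}e_i^++\sum_{i\notin S}e_i^-$. Then
$$b(S)-G(\theta,x)-\omega(S)=x(S)-\theta x([d]).$$
Consequently,
$$S\in\mathcal K(\theta,a)\iff b(S)\ge G(\theta,x)+\omega(S). \tag{2}$$
In particular, for all $\theta\in(0,1]$, all estimates $a$, and all $\lambda>0$,
$$\Phi(\theta,a)\ge G(\theta,\lambda a). \tag{3}$$

*Step 1: bounding the gap.* Order the indices so that the ratios $r_i=b_i/a_i\in[1/2,4]$ are nondecreasing. Let $t$ be least with $[t]\in\mathcal K(\theta,a)$. Then
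$$D<\theta d/4\le t\le d/64+1.$$
Consider the set $W=\{t-D+1,\dots,t+D\}$, a core of the knapsack problem in the sense of [3]. Choose
$$\lambda=\frac{r_{t-D+1}+r_{t+D}}2,\qquad \delta=\frac{r_{t+D}-r_{t-D+1}}4 .$$
Since $e_i=a_i(r_i-\lambda)$, we have
$$e_i\le-\delta\ \ (i\le t-D),\qquad |e_i|\le4\delta\ \ (i\in W),\qquad e_i\ge\delta\ \ (i>t+D). \tag{4}$$

Let $H$ consist of $2^{13}$ indices with the greatest $|e_i|$. Put
$$\gamma=\min_{i\in H}|e_i|,\qquad U=[t+D]\cup H,\qquad E=8D\delta+4\gamma .$$
Then $|U|\le d/60$. If $T$ meets the first two conditions of (1), then (4) gives $\omega([t-D]\cup T)\le E$. We claim that
$$\Phi(\theta,a)\le G(\theta,x)+E+4\varepsilon. \tag{5}$$

If $b([t])\le G(\theta,x)+E$, this is immediate. Suppose otherwise. Since $[t-1]\notin\mathcal K(\theta,a)$, relation (2) gives $b([t-1])<G(\theta,x)+E$. Thus
$$z=G(\theta,x)+E-b([t-D])\in[D-1,\;b(W)-D].$$
Take $T$ satisfying (1), and let $S=[t-D]\cup T$. Then $b(S)$ lies between $G(\theta,x)+E$ and $G(\theta,x)+E+4\varepsilon$. By (2), $S\in\mathcal K(\theta,a)$, which proves (5).

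*Step 2: raising the bound.* Write $\lambda=\mu\kappa$ with $\kappa\in\{1/2,1,2,4\}$ and $\mu\in[1,2)$. Among the numbers $\mu s$, where $s$ is a permitted step length, let $\delta'$ be the greatest not exceeding $\delta$, and let $\gamma'$ be the greatest not exceeding $\gamma$. Since $\delta,\gamma\le8$, we have $\delta\le2\delta'+2\varepsilon$ and $\gamma\le2\gamma'+2\varepsilon$. Hence
$$E\le E'+(16D+8)\varepsilon,\qquad\text{where } E'=\max\{32D\delta',\,16\gamma'\}. \tag{6}$$

Put $w_i=\theta-1$ for $i\le t$ and $w_i=\theta$ for $i>t$. The rows of a Hadamard matrix are orthogonal and have length $\sqrt d$. So some row or its negative, $h$, satisfies
$$\langle w,h\rangle\ge\|w\|_2\ge\theta\sqrt d\ge64D.$$
Replace $x$ by $x+\delta'h$. By (4), a summand of $G$ with $i\notin W$ changes by exactly $\delta'w_ih_i$. A summand with $i\in W$ changes by at least $-\delta'\ge\delta'w_ih_i-2\delta'$. Thus $G$ grows by at least $60D\delta'$.

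Alternatively, move each $x_i$ with $i\in H$ towards $b_i$ by $\gamma'$. Then $G$ grows by at least $2^{13}\theta\gamma'\ge16\gamma'$.

One of these two choices gives a correction $o=(\kappa,s,h)$ with
$$G(\theta,x+\mu sh)\ge G(\theta,x)+E'.$$

*Step 3: comparison.* The vector $x'=\mu\,o(a)$ is obtained from $x+\mu sh$ by projecting each coordinate onto $[\mu/2,2\mu]$ and then changing it by at most $2\varepsilon$. This interval contains every $b_i$, so the projection does not decrease $G$. The rounding decreases $G$ by at most $2\varepsilon d$. Replacing $\theta$ by $\theta'$ adds $(\theta'-\theta)x'([d])\ge8\varepsilon d$. By (3), (6), and (5),
$$\Phi(\theta',o(a))\ge G(\theta',x')\ge G(\theta,x)+E'+6\varepsilon d>G(\theta,x)+E+4\varepsilon\ge\Phi(\theta,a).\qquad\square$$

## 3. CONSTRUCTION OF THE LOCATION INSTANCES

We first put Problem LO into a form in which the oracle is needed only to refute false claims. Local search with polynomial-time steps and feasibility in coNP was studied by Beckmann and Buss [4]. We include a proof of the version needed here.

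**Lemma 3.** *From an instance of Problem LO one can construct in polynomial time the following objects, defined on binary strings of a common length, called states: a state $\sigma_0$; circuits without oracle gates computing a state $P(\sigma)$, a nonnegative integer $\Psi(\sigma)$, and a string $s(\sigma)$; and a nondeterministic circuit that recognizes a set of states, called refutable. They have these properties:*

*(i) $\sigma_0$ is not refutable;*

*(ii) if $\sigma$ is not refutable and $s(\sigma)$ is not a solution, then $P(\sigma)$ is not refutable and $\Psi(P(\sigma))>\Psi(\sigma)$.*

*Proof.* After padding, each of $C$ and $V$ asks exactly $q\ge1$ queries in a fixed order, and every query is a formula in $\tau$ variables. Number the assignments from $0$ to $2^\tau-1$. A *record* for a query is an integer $u\in[0,2^\tau]$. It is *false* if some satisfying assignment has number less than $u$. It is *complete* if assignment $u$ is satisfying or if $u=2^\tau$; it then answers "yes" or "no", respectively.

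A state encodes a string $s=s(\sigma)$ and records $u_1,\dots,u_t$, where $0\le t\le3q$, for the successive queries in the computation of $V(s)$, $C(s)$, and $V(C(s))$. All records but the last must be complete, and each query is determined using the preceding answers. A state is refutable if it is malformed or contains a false record. In a state that is not refutable, all complete records give correct answers. Let $\sigma_0$ consist of the zero string and no records.

The map $P$ increases the last record by one if that record is incomplete. Otherwise, if $t<3q$, it appends the record $0$. If there are $3q$ complete records, it replaces $s$ by $C(s)$, computed with the recorded answers, and keeps only the last $q$ records.

Let $\Psi=t(2^\tau+1)+u_t$, where $u_0=0$. If the first $q$ records are present and complete, add $(3q+1)(2^\tau+1)V(s)$, again computed with the recorded answers. Define the circuits arbitrarily on malformed states.

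None of the three operations creates a false record in a state that has none. The first two increase $\Psi$. The third increases $\Psi$ whenever $V(C(s))>V(s)$. □

A correction changes the whole estimate, whereas a move changes one facility. We cannot insert intermediate copying moves, because every move must strictly increase the profit. The next lemma uses double buffering to avoid them. We call the coordinates of a word $y\in Q^R$ *registers* and number them $0,\dots,R-1$.

**Lemma 4.** *Let maps $T_o:\{0,1\}^\ell\to\{0,1\}^\ell$, $o\in O$, be given by circuits. Put $R=2\ell$ and $Q=\{0,1\}\times O\times\mathbb Z_R$. There are polynomial-time computable maps $\pi:Q^R\to\{0,1\}^\ell$ and $c:Q^R\to\mathbb Z_R$ with the following property. For all $y\in Q^R$ and $o\in O$, a change of register $c(y)$ alone yields a word $y'$ with*
$$\pi(y')=T_o(\pi(y)),\qquad c(y')=c(y)+1 .$$

*Proof.* Call the three components of a register its bit, letter, and tick. Let $c(y)$ be the sum of all ticks. Divide the registers into two consecutive halves, and call the half containing register $c(y)$ active. Let $t=c(y)\bmod\ell$.

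Take the string of bits in the inactive half and apply to it, in order, the $\ell$ maps named by the letters of that half. Denote the result by $v=(v_0,\dots,v_{\ell-1})$. Let $u$ consist of the first $t$ bits of the active half followed by $v_t,\dots,v_{\ell-1}$. Define $\pi(y)$ by applying to $u$ the maps named by the first $t$ letters of the active half.

To obtain $y'$, write the bit $v_t$ and the letter $o$ into register $c(y)$, and increase its tick by one. If $t<\ell-1$, then $v$ and $u$ are unchanged, and one more map, $T_o$, is applied. If $t=\ell-1$, the halves exchange roles. The newly inactive half has bits $u$ and last letter $o$, so the new string $v$ equals $T_o(\pi(y))$. The new value of $t$ is zero, so this string is $\pi(y')$. □

**Lemma 5.** *Suppose that a nondeterministic circuit recognizes the relation $S\in\mathcal F_y$, where the $\mathcal F_y$, $y\in Q^R$, are nonempty families of subsets of $[d]$. In time polynomial in $R$, $|Q|$, $d$, and the circuit size, one can construct a skeleton of either location problem, with $[d]\subseteq J$, that has solutions $X_y$, $y\in Q^R$, from which $y$ can be read off. For all demands in $[1,2]$, the following hold:*

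*(i) $L(X_y)=L_0+\min_{S\in\mathcal F_y}b(S)$, where $L_0$ does not depend on $y$;*

*(ii) if $y$ and $y'$ differ in one register, then $X_{y'}$ belongs to $N_0(X_y)$, or to $N_2(X_y)$ in the centroid problem;*

*(iii) every other move from $X_y$ decreases the profit;*

*(iv) every local optimum is one of the $X_y$.*

*In Problem $(L,F)$, the costs are positive integers not exceeding $2n+1$, all $f_i$ are equal, and the $g_i$ take two values.*

*Proof.* By the usual encoding of circuits, construct a CNF formula with $\nu$ variables. They include $\xi_{\rho v}$ for every register $\rho$ and $v\in Q$, and $\zeta_i$ for $i\in[d]$. In a satisfying assignment, exactly one $\xi_{\rho v}$ is true for each $\rho$, and this determines a word $y$. Over the satisfying assignments that determine $y$, the sets $\{i\mid\zeta_i\text{ is true}\}$ form exactly $\mathcal F_y$.

There is a *literal site* for each of the $2\nu$ literals and a *register site* $(\rho,v)$ for each $\rho$ and $v$. Put $X_y=\{(\rho,y_\rho)\mid 0\le\rho<R\}$. The consumers come in groups whose members share a list.

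| Group | One for each | List | Number of consumers |
|---|---|---|---|
| market | $i\in[d]$ | $\neg\zeta_i$, then the sites of register $0$ | $1$ |
| clause | clause | its literals | $2d+2$ |
| link | site $(\rho,v)$ | $\xi_{\rho v}$, then $(\rho,v)$, then $\neg\xi_{\rho v}$ | $2d+2$ |
| variable | variable | its two literals | $B_1+1$ |
| home | register | its sites | $2B+2$ |

Here $B_1$ is twice the total number of consumers in the first three rows, and $B$ is twice the total number in the first four rows. Thus $B_1$ and $B$ bound the corresponding total demands. The market consumers are identified with $[d]$. Call a register *occupied* if the Leader opens at least one of its sites.

*Problem $(L,F)$.* Put $f_i=B+1$ at all sites. Put $g_i=2d+1$ at literal sites and $g_i=2n+1$ at register sites. The Follower never opens a register site. Hence, for every $X$,
$$0\le(\text{the Leader's revenue})-(\text{the home demand of the occupied registers})\le B. \tag{7}$$

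Let the Leader open $X_y$. An optimal reply captures every clause, link, and variable group, since otherwise opening the first literal on the group's list would be profitable. It therefore has at least $\nu$ facilities. A satisfying assignment that determines $y$ captures all these groups with exactly $\nu$ facilities. One more facility costs more than the whole market demand. So an optimal reply has exactly one literal of each variable. This assignment satisfies the formula because of the clause groups, and it determines $y$ because of the link groups. Market consumer $i$ is retained if $\zeta_i$ is true and captured otherwise. Thus the Follower minimizes $b(S)$ over $\mathcal F_y$, which proves (i).

For (ii), add a closed site $k=(\rho,v)$ to $X_y$, and let $l=(\rho,y_\rho)$. A facility has positive profitability if it serves a home group, and negative profitability otherwise. If the home group of $\rho$ prefers $k$ to $l$, then $l$ is the only unprofitable facility. If it prefers $l$, then $k$ is unprofitable, and only the removal of $l$ makes $k$ profitable. In both cases the member of $N_0(X_y)$ contributed by $k$ replaces $l$ by $k$.

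Every other move from $X_y$ either only adds a facility or vacates a register. By (7), the profit changes by at most $B-(B+1)<0$ in the first case, and by at most $B+(B+1)-(2B+2)<0$ in the second. This proves (iii).

For (iv), suppose first that $X$ contains a literal site or two sites of one register. By (7), closing such a site increases the profit. Suppose next that there is no such site but some register is unoccupied. Opening one of its sites leaves all facilities profitable and increases the profit by at least $(2B+2)-(B+1)-B>0$. In each case the new set belongs to $N_0(X)$.

*The centroid problem.* Put $p=R$ and $r=\nu\ge R$. Market consumer $i$ is at distance 2 from $\neg\zeta_i$. A link consumer is at distances 2, 3, 4 from the sites of its list, in this order. Every other consumer is at distance 2 from all sites of its list. The remaining site–consumer distances equal 5. These are shortest-path distances in a complete bipartite network.

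The home group of an occupied register cannot be captured. The home groups of the unoccupied registers can all be captured together, and each outweighs all the consumers outside the home groups. So (7) holds again.

Against $X_y$, each variable group outweighs all the market, clause, and link consumers together. Hence an optimal reply consists of one literal of each variable. Each clause or link group outweighs the market, and all these groups can be captured together. Now (i) follows as before, and (ii) is clear. Any other swap vacates a register, which gives (iii). If a set of $R$ sites is not one of the $X_y$, then some register is unoccupied, and some facility is at a literal site or shares a register with another. By (7), moving this facility to the unoccupied register increases the profit. This gives (iv). □

## 4. COMPLEXITY OF FINDING A LOCAL OPTIMUM

**Theorem 1.** *Consider Problem $(L,F)$ with the neighborhood $N_0$ or $N_3$, or the centroid problem with the neighborhood $N_2$. There are deterministic polynomial-time algorithms with the following properties. The first transforms an instance of Problem LO into a skeleton and an integer $M$, not less than the size of the instance and polynomial in that size. The second transforms a solution of the Leader into a binary string. With probability at least $1-2^{-M}$ over random demands, every local optimum is transformed into a solution of the given instance.*

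*The same holds if the demands are truncated to $9M$ or more binary places. In Problem $(L,F)$, all costs are integers not exceeding $2n+1$, and the Leader's costs are equal.*

*Proof.* Apply Lemma 3. Choose $M\ge14$, not less than the size of the instance and polynomial in that size, so that $\Psi<2^{M-13}$ on all states. Put
$$\theta(\sigma)=2^{-9}+16\varepsilon\Psi(\sigma)\in[2^{-9},2^{-8}].$$

Encode an estimate by $d$ integers $k_i$ of $M+1$ bits each, with $a_i=\min\{2,\,1/2+\varepsilon k_i\}$. Then every string of a suitable length $\ell$ encodes a pair $(\sigma,a)$, and every $o(a)$ can be encoded. Apply Lemma 4 to the maps
$$T_o(\sigma,a)=(P(\sigma),o(a)),$$
one for each correction $o$, together with $T_*(\sigma,a)=(\sigma_0,a)$.

Let $\pi(y)=(\sigma,a)$. Declare that $S\in\mathcal F_y$ if $\sigma$ is refutable or $S\in\mathcal K(\theta(\sigma),a)$. A nondeterministic circuit for this relation can be built in polynomial time, so Lemma 5 provides a skeleton. The demands have played no part in its construction. We have
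$$L(X_y)-L_0=\begin{cases}0,&\text{if $\sigma$ is refutable},\\ \Phi(\theta(\sigma),a)>0,&\text{otherwise}.\end{cases}$$

By Lemma 1, the vector of market demands is rich with probability at least $1-2^{-M}$. This also covers truncated demands, since $2^{-9M}\le\varepsilon/d$. Assume that the vector is rich.

By Lemma 5, any local optimum has the form $X_y$, and no change of one register increases its profit. Let $\pi(y)=(\sigma,a)$. If $\sigma$ were refutable, the change that performs $T_*$ would increase the profit. So $\sigma$ is not refutable.

Suppose that $s(\sigma)$ is not a solution. By Lemma 3, $P(\sigma)$ is not refutable and $\theta(P(\sigma))\ge\theta(\sigma)+16\varepsilon$. By Lemma 2, the change that performs some $T_o$ increases the profit, a contradiction. Hence $s(\sigma)$ is a solution, and it is computed from $X_y$ in polynomial time. □

**Corollary.** *Fix one of the problems and neighborhoods in Theorem 1. Suppose that a randomized polynomial-time algorithm with an integer programming oracle finds a local optimum with probability at least an inverse polynomial in the input length, for every skeleton with random demands truncated to any given precision. Then every problem in $\mathrm{PLS}^{\mathrm{NP}}$ can be solved, on every input, in expected polynomial time with an NP oracle.*

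*Proof.* Construct the skeleton, draw the demands to $9M$ binary places, run the algorithm, and test the resulting string with the oracle. The input length is polynomial in $M$. So, for all sufficiently large $M$, the error $2^{-M}$ in Theorem 1 is less than half the success probability. Repeat until the test is passed. The finitely many remaining instances are solved by enumeration. □

Random demands are in this sense as hard as any others, as the next theorem shows.

**Theorem 2.** *For the problems and neighborhoods in Theorem 1, finding a local optimum of an instance with rational data is $\mathrm{PLS}^{\mathrm{NP}}$-complete.*

*Proof.* After clearing denominators, binary search with an NP oracle finds first the Follower's optimal value and then $L(X)$. Let $V$ be this profit, shifted to be positive, and let $C$ return a best neighbor. Strings that encode no feasible solution receive value zero and are sent to a fixed feasible solution. This proves membership.

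For hardness, repeat the proof of Theorem 1 without estimates, using only the maps $P$ and $\sigma\mapsto\sigma_0$. Take $2M$ market consumers, with $b_{2i-1}=1$ and $b_{2i}=1+2^{-i}$ for $i\in[M]$. Give all other consumers demand 1. Let $S(\sigma)$ contain $2i$ if the $i$th binary place of $2^{-M}\Psi(\sigma)$ is 1, and $2i-1$ otherwise. Declare that $S\in\mathcal F_y$ if $\sigma$ is refutable or $S=S(\sigma)$. The equality $b(S(\sigma))=M+2^{-M}\Psi(\sigma)$ now takes the place of Lemma 2. □

For algorithms that make only improving moves, no complexity assumption is needed.

**Theorem 3.** *For the problems and neighborhoods in Theorem 1 and every sufficiently large $M$, there are a skeleton of size polynomial in $M$, with costs as in Theorem 1, and a solution $X^0$ with the following property. With probability at least $1-2^{-M}$ over random demands, every sequence of improving moves from $X^0$ to a local optimum has at least $2^{\lfloor M/2\rfloor}-2$ moves.*

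*Proof.* Apply Lemma 4 to the maps $a\mapsto o(a)$ alone. Then $R=2d(M+1)$. Put $q=\lfloor M/2\rfloor$, so that $4q\le R$ and, for large $M$, $R\,2^q\le2^{M-13}$. Add one more bit to each register, and call the string of these bits the *tape*.

Let $w(k)$ be the string of length $R$ consisting of four copies of the $q$-bit expansion of $k$, followed by zeros. For $0\le k\le2^q-2$, say that $y$ *is in round $k$* if its tape agrees with $w(k+1)$ in the positions below $c(y)$ and with $w(k)$ in the other positions. At most one of the four blocks is split at $c(y)$. Hence the round, if it exists, is unique and can be found in polynomial time.

For $y$ in round $k$, put
$$\mathcal F_y=\mathcal K\big(2^{-9}+16\varepsilon(Rk+c(y)),\;\pi(y)\big).$$
For all other $y$, let $\mathcal F_y$ contain all subsets of $[d]$. Apply Lemma 5, and let $X^0$ correspond to any word in round 0. Assume that the market demands are rich.

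By Lemma 5, each improving move changes one register. The profit stays above $L_0$, so the word is always in some round. Consider consecutive words $y$ and $y'$, in rounds $k$ and $k'$. One of the four blocks is split at neither $c(y)$ nor $c(y')$ and does not contain the changed register. The number in this block belongs to both $\{k,k+1\}$ and $\{k',k'+1\}$. Therefore $k'\le k+1$.

Now let $y$ be in round $k<2^q-2$. The change of register $c(y)$ given by Lemma 4 can also set its tape bit to the corresponding bit of $w(k+1)$. It then increases $Rk+c(y)$ by one and applies any chosen correction. By Lemma 2, one such change increases the profit. So no local optimum is reached before round $2^q-2$. □

We close with the scope of these results. If the costs are integers and the demands are integers between 10 and 20, as in the experiments of [6], then every improving move gains at least one. Local search then stops within $20n+f(I)$ moves. On the skeletons of Theorem 3, replacing these integers by uniform real numbers from the same range thus turns a polynomial number of moves into a superpolynomial one.

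The experiments of [6] also draw the network and the Follower's costs at random. Our skeletons are adversarial, and the proof uses the equality of the Follower's costs at the literal sites. We make no claim for random networks, for perturbed opening costs, or for the neighborhood $N_1$ alone. The polynomial bounding the size of the skeletons in Theorems 1 and 3 has a very large degree, which we have not tried to reduce.
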